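# Quasiseparable solutions of random tridiagonal Sylvester equations with overlapping spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution of $AX-XB=C$ when the data are tridiagonal and the spectra of $A$ and $B$ overlap. Well-conditioned data alone guarantee no rank structure in this situation. We take $A$ and $B$ with unit off-diagonal entries and independent diagonal entries drawn from a common bounded, compactly supported density, and $C$ symmetric tridiagonal with independent uniform entries.

For this model we find the exact decay rate of the off-diagonal singular values. The $j$th singular value of a maximal off-diagonal block is $e^{-2j/\xi+o(j)}$ in probability, for $j$ up to a fixed fraction of the smaller dimension of the block. Here $\xi$ is the mean localization length of the eigenvectors. When $\log n\ll\log(1/\epsilon)\ll n$, the $\epsilon$-quasiseparable rank is asymptotic to $\frac\xi2\log(1/\epsilon)$, which is less than half of the numerical bandwidth. If the density is even, the same holds for the indefinite Lyapunov equation. A Gaussian rank-one right-hand side destroys the structure of the Sylvester solution with probability bounded away from zero.

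## 1. Introduction

This paper concerns the Sylvester equation
$$AX-XB=C,\qquad A,B,C\in\mathbb R^{n\times n},\tag{1.1}$$
with symmetric tridiagonal data. The solution is dense, and for large $n$ one can store it only if it is close to a structured matrix. Two such structures have received much attention: banded matrices, and *quasiseparable* matrices, whose off-diagonal blocks have low rank.

If $A$ and $-B$ are positive definite and well conditioned, the entries of $X$ decay away from the diagonal [5, 10, 17]. Massei, Palitta and Robol [14] observed that each off-diagonal block of $X$ solves a Sylvester equation with low-rank right-hand side. They deduced from Zolotarev bounds [3] that $X$ is numerically quasiseparable when the fields of values of $A$ and $B$ are separated. Later developments, such as [12, 15], also rely on separation.

One experiment in [14, Section 2.4, Test 3] falls outside this theory. The coefficients are tridiagonal and their spectra are interlaced. For a random tridiagonal $C$, the solution is nevertheless numerically banded, and its off-diagonal singular values decay faster than its entries. For a dense $C$ of quasiseparable rank one, both structures disappear. The authors attribute the first outcome to the data being banded and well conditioned. A small example shows that this is not sufficient.

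**Example 1.1.** Let $n=2m$ be a multiple of four, $A=\mathrm{trid}(1,4,1)$ and $B=A+e_ne_n^T$. The spectra interlace strictly, so (1.1) has a unique solution. With $F$ the $m\times m$ flip matrix, set
$$X=\begin{bmatrix}0&0\\F&0\end{bmatrix}+\mathrm{diag}(0,2,2,0,\,0,2,2,0,\dots).$$
Then $C=e_me_m^T-e_{m+1}e_{m+1}^T+2Q$, with $Q$ tridiagonal and orthogonal. Thus $A$, $B$ and $C$ are tridiagonal with condition numbers below $4$. Yet $\|X\|_2\le3$, and an off-diagonal block of $X$ has $n/2$ singular values equal to one.

We therefore ask what can produce the structure when the spectra overlap, and what then determines the rank. We answer this for coefficients with unit off-diagonals and independent diagonal entries having a common bounded, compactly supported density, and for a uniformly random symmetric tridiagonal $C$. The mechanism is Anderson localization. An eigenvector with eigenvalue $E$ decays at a rate $\gamma(E)>0$, and the eigenvalues have a limiting distribution $\nu$. Put
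$$\xi=\int\frac{d\nu(E)}{\gamma(E)},\qquad \xi_{\max}=\max_E\frac1{\gamma(E)}.\tag{1.2}$$
For $\log n\ll\log(1/\epsilon)\ll n$ we prove that, with high probability,
$$\epsilon\text{-quasiseparable rank of }X\sim\frac\xi2\log\frac1\epsilon,\qquad \epsilon\text{-bandwidth of }X\sim\xi_{\max}\log\frac1\epsilon .$$
For a single block, the corresponding estimate is uniform in $n$. The distance between the two spectra does not enter these formulas.

Localization for random tridiagonal matrices is classical [13], and the precise decay of the eigenvectors is known; see [9, 11]. Moreover, $X\mapsto AX-XB$ is a two-particle operator, so exponential decay of the entries of $X$ at some rate is to be expected from [1, 7]. These results do not give the rank. Deleting the large rows and columns of a block, even in the eigenvector bases, yields twice the correct value. Our contribution is the exact rate, with matching upper and lower bounds. We obtain it by showing that an off-diagonal block is a weighted Loewner matrix with generic data, and by estimating its largest minors. This last step uses discrete logarithmic potentials, in the spirit of the work of Beckermann and Gryson [2] on the discrete Zolotarev problem.

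Section 2 describes the model and derives the localization estimates in the uniform form that we need. Section 3 contains the reduction to Loewner matrices, whose minors are studied in Section 4. The main results are Theorems 5.3 and 5.4. Section 6 treats Lyapunov equations and dense right-hand sides, and Section 7 lists what remains open.

## 2. Random tridiagonal coefficients

### 2.1. The model

Unless stated otherwise, we make the following assumption.

**Assumption 2.1.** The matrices $A$ and $B$ are tridiagonal, with ones on the sub- and superdiagonal. Their $2n$ diagonal entries are independent, with a common bounded and compactly supported density $\rho$. The matrix $C$ is symmetric tridiagonal. Its $2n-1$ free entries are uniform on $[-1,1]$, and independent of each other and of $A,B$.

Adding the same multiple of the identity to $A$ and $B$ does not change $X$, so both can be taken positive definite and well conditioned.

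Singular values are ordered decreasingly and padded with zeros. For an interval of indices $I$, we write $A_I$ for the principal submatrix and $\chi_I(E)=\det(E-A_I)$, with $\chi_\emptyset=1$. Vectors on $I$ are extended by zeros. The letter $J$ denotes a real interval, and $\Sigma$ is the convex hull of $\operatorname{supp}\rho+[-3,3]$.

Let $H$ be the doubly infinite analogue of $A$. The density of states $\nu$ and the Lyapunov exponent $\gamma$ are given by
$$\int s^q\,d\nu(s)=\mathbb E\,(H^q)_{00},\qquad \gamma(E)=\int\log|E-s|\,d\nu(s).$$
The second identity is the Thouless formula. We use the following published facts.

- **(F1)** (Furstenberg; see [6].) $\gamma(E)>0$ for all real $E$.
- **(F2)** (Wegner and Minami; see [8, (1.4) and (2.4)].) The number $N$ of eigenvalues of $A_I$ in $J$ satisfies $\mathbb EN\le\|\rho\|_\infty|I||J|$ and $\mathbb EN(N-1)\le(\|\rho\|_\infty|I||J|)^2$.
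- **(F3)** ([19]; see [11, Lemma 2.3].) For each $\delta>0$ there is $c>0$ such that, for all large $|I|$ and all $E\in\Sigma$,
$$\mathbb P\big(\big|\log|\chi_I(E)|-\gamma(E)|I|\big|\ge\delta|I|\big)\le e^{-c|I|}.$$
- **(F4)** (Remez inequality [4].) If $P$ is a real polynomial of degree at most $d$ and $z$ is uniform on $[-1,1]^N$, then $\mathbb P\big(|P(z)|<\theta^d\max_{[-1,1]^N}|P|\big)\le4N\theta$.

**Lemma 2.2.** *The function $\gamma$ is continuous, its minimum $\gamma_*=1/\xi_{\max}$ is attained on $\operatorname{supp}\nu$, and $\xi<\xi_{\max}$.*

*Proof.* By (F2), $\nu$ has a bounded density, so $\gamma$ has modulus of continuity $O(x\log\frac1x)$. It is concave in the gaps of $\operatorname{supp}\nu$ and increases away from the convex hull $[E_-,E_+]$ of the support. This locates the minimum.

The function $\int\log|z-s|\,d\nu(s)-\gamma_*$ is nonnegative on $[E_-,E_+]$. By the maximum principle, it dominates the Green function of the complement of this interval. Hence $\gamma(E_++x)-\gamma_*\ge c\sqrt x$ for small $x>0$. The modulus of continuity forces $\gamma(E_+)>\gamma_*$, and so $\xi<\xi_{\max}$. ∎

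### 2.2. Localization estimates

Fix a sequence $\omega=\omega_n$ with $\omega/\log n\to\infty$. The symbol $o(x)$ denotes a number of modulus at most $\delta_nx$, where $\delta_n\to0$ is deterministic and uniform in all indices, intervals and points of $\Sigma$. Every fixed power of $n$ is $e^{o(\omega)}$. When an estimate holds with each fixed $\delta>0$ for large $n$, we let $\delta$ decrease slowly to obtain its $o(\cdot)$ form.

Set $h=n^{-9}$. The *center* $x_\psi$ of a unit eigenvector $\psi$ is the first index at which $|\psi|$ is largest. The next proof follows the usual route to localization through large deviations, as in [11].

**Proposition 2.3.** *There is an event $\mathcal G$ of probability $1-O(n^{-2})$, depending only on $A$ and $B$, on which the following hold for all intervals $I,I'\subset\{1,\dots,n\}$, and also with $A$ and $B$ exchanged.*

*(a) The eigenvalues of $A_I$ are at distance at least $h$ from each other, from those of $B_{I'}$, and, if $I\cap I'=\emptyset$, from those of $A_{I'}$.*

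*(b) For $E\in\Sigma$ we have $\log|\chi_I(E)|\le\gamma(E)|I|+o(|I|+\omega)$. If $\operatorname{dist}(E,\operatorname{spec}A_I)\ge h^3$, then equality holds and, for any given sequence $\theta\to0$,*
$$\sum_{\lambda\in\operatorname{spec}A_I,\ |E-\lambda|<\theta}\log\frac1{|E-\lambda|}=o(|I|+\omega).$$

*(c) Every eigenpair $(\lambda,\psi)$ of $A_I$ satisfies*
$$|\psi(x)|\le e^{-\gamma(\lambda)|x-x_\psi|+o(|x-x_\psi|+\omega)},\qquad |(\lambda-B_{I'})^{-1}_{xy}|\le e^{-\gamma(\lambda)|x-y|+o(|x-y|+\omega)}.$$

*(d) If $I'\subset I$, the number of eigenpairs of $A_I$ with $\lambda\in J$ and $x_\psi\in I'$ is $|I'|\nu(J)+o(|I'|+\omega)$.*

*Proof.* (a) Cover $\Sigma$ by $O(1/h)$ overlapping intervals of length $2h$. Minami's bound shows that a gap smaller than $h$ occurs for some $I$ with probability $O(n^4h)$. The other two cases involve independent matrices, and Wegner's bound gives a failure probability $O(n^6h)$.

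Before going on, we show that for $I'\subset I$,
$$\sum_{\lambda\in J}\sum_{x\in I'}\psi(x)^2=|I'|\nu(J)+o(|I'|+\omega),\tag{2.1}$$
where the outer sum runs over the eigenpairs of $A_I$. Put $\omega'=\sqrt{\omega\log n}$. The claim is trivial for $|I'|<\omega'$. As a measure in $J$, the left side has $q$th moment $\sum_{x\in I'}(A_I^q)_{xx}$, with mean $|I'|\int s^qd\nu+O_q(1)$. This sum depends on at most $|I'|+2q$ entries, each of which changes it by $O_q(1)$. By McDiarmid's inequality [16], a deviation $\delta|I'|$ has probability $O(e^{-c|I'|})$, which permits a union bound over $|I'|\ge\omega'$. Since $\nu$ has no atoms, convergence of moments on $\Sigma$ implies uniform convergence of distribution functions. This proves (2.1).

(b) For fixed $0<\tau<1$, (2.1) with $I'=I$ gives
$$\sum_\lambda\log\max(\tau,|E-\lambda|)=(\gamma(E)+O(\tau))|I|+o(|I|+\omega).\tag{2.2}$$
The upper bound follows because $\tau$ is arbitrary.

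Now let $E$ be at distance at least $h^3$ from the spectrum. Then $1/\chi_I(E)$ is a corner entry of the resolvent, so $|\chi_I(E)|\ge h^3$. This settles the lower bound for $|I|<\omega'$. For longer intervals we use (F3), Fubini's theorem and Markov's inequality. Outside an event of probability $n^{-2}$, the set of $E'\in\Sigma$ with $\log|\chi_I(E')|<(\gamma(E')-\delta)|I|$ has measure less than $h^3/n$ for all these $I$. Choose $E'\in\Sigma$ outside this set with $|E-E'|\le h^3/n$. Then $|\chi_I(E')|\le(1+1/n)^n|\chi_I(E)|$, and the continuity of $\gamma$ gives the lower bound.

Subtracting this bound from (2.2) yields $\sum_\lambda\log_+(\tau/|E-\lambda|)\le O(\tau)|I|+o(|I|+\omega)$. The last claim follows, since $\log(1/x)\le2\log(\tau/x)$ for $x<\tau^2$.

(c) Let $v$ be a vector on $I$, let $x\in I$, and put $[l,r]=I\cap(x-d,x+d)$. Suppose that $(E-A_I)v$ vanishes on $[l,r]$ and that $\operatorname{dist}(E,\operatorname{spec}A_{[l,r]})\ge h^3$. By Cramer's rule,
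$$v(x)=\frac{\chi_{[x+1,r]}(E)\,v(l-1)+\chi_{[l,x-1]}(E)\,v(r+1)}{\chi_{[l,r]}(E)}.$$
Each of the two values of $v$ is zero unless it is taken at distance $d$ from $x$. Thus (b) gives
$$|v(x)|\le\|v\|_\infty\,e^{-\gamma(E)d+o(d+\omega)}.\tag{2.3}$$
The version of (2.3) for $B$, applied to $v=(\lambda-B_{I'})^{-1}e_y$ with $d=|x-y|$, proves the resolvent bound in view of (a).

Next choose $d_0=o(\omega)$ so that the exponent in (2.3) is negative. Then (2.3) cannot hold for $v=\psi$, $x=x_\psi$ and $d=d_0$. Hence the submatrix on $I_0=I\cap(x_\psi-d_0,x_\psi+d_0)$ has an eigenvalue within $h^3$ of $\lambda$. By (a), no interval disjoint from $I_0$ has this property. So (2.3) applies with $d=|x-x_\psi|-d_0$ whenever this is positive, and the claim is trivial otherwise.

(d) By (c), there is $d_1=o(\omega)$ such that each $\psi$ has squared norm at most $1/n$ beyond distance $d_1$ from its center. Apply (2.1) to $I'$ shrunk and enlarged by $d_1$ inside $I$. ∎

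On $\mathcal G$, for an arbitrary right-hand side, $X=\sum\psi\psi^TC(\lambda-B)^{-1}$, with the sum over the eigenpairs of $A$. Therefore $\|X\|_F\le\|C\|_F/h$ and
$$|X_{xy}|\le e^{o(\omega)}\sum_{k,l}|C_{kl}|\,e^{-(\gamma_*-o(1))(|x-k|+|y-l|)}.\tag{2.4}$$

## 3. Off-diagonal blocks as Loewner matrices

In this section and the next we work on $\mathcal G$. Fix $1\le t<n$ and let $Y_t=X(t+1:n,\,1:t)$. Let $(\lambda_a,\psi_a)$ be the eigenpairs of $A_+=A_{[t+1,n]}$, with centers $x_a$, and let $(\mu_b,\phi_b)$ be those of $B_-=B_{[1,t]}$. Define
$$w_a=\psi_a(t+1),\quad w_b'=\phi_b(t),\quad s_a=-\log|w_a|,\quad s_b'=-\log|w'_b|.$$
The matrix $\widehat Y=(\psi_a^TX\phi_b)$ has the same singular values as $Y_t$.

Transposing (1.1) and reversing the order of the indices exchanges the roles of $A_+$ and $B_-$, and preserves the properties in Proposition 2.3. Each statement about the indices $a$ thus has a counterpart for the indices $b$.

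**Lemma 3.1.** *We have $s_a=\gamma(\lambda_a)(x_a-t)+o(x_a-t+\omega)$. Moreover, with $\kappa(J)=\int_Jd\nu/\gamma$ and $s\ge0$,*
$$\#\{a:\lambda_a\in J,\ s_a\le s\}\le s\,\kappa(J)+o(s+\omega),$$
*and equality holds if $s\le\gamma_*(n-t)$.*

*Proof.* Proposition 2.3(c) bounds $s_a$ from below. The upper bound follows from part (b) and
$$n^{-1/2}\le|\psi_a(x_a)|=|w_a\,\chi_{[t+1,x_a-1]}(\lambda_a)|.$$
For the count, split $J\cap\Sigma$ into a bounded number of pieces on which $\gamma$ varies by at most $\delta$, and apply part (d) to initial segments of $[t+1,n]$. ∎

For real vectors $p,q$ we introduce the weighted Loewner matrix
$$L(p,q)_{ab}=w_aw_b'\,\frac{p_a-q_b}{\lambda_a-\mu_b}.$$

**Lemma 3.2.** *If $C$ is tridiagonal with $\|C\|_{\max}\le1$, then $\widehat Y=L(p,q)$ with $|p_a|\le e^{o(s_a+\omega)}$ and $|q_b|\le e^{o(s_b'+\omega)}$.*

*Proof.* We have $\psi_a^TA=\lambda_a\psi_a^T+w_ae_t^T$ and $B\phi_b=\mu_b\phi_b+w_b'e_{t+1}$. The block equation of [14] therefore reads, for any $C$,
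$$(\lambda_a-\mu_b)\widehat Y_{ab}=\psi_a^TC\phi_b+w_b'\,\psi_a^TXe_{t+1}-w_a\,e_t^TX\phi_b.\tag{3.1}$$
For tridiagonal $C$ we can take $p_a=C_{t+1,t}+\psi_a^TXe_{t+1}/w_a$ and $q_b=e_t^TX\phi_b/w_b'$. Multiplying (1.1) by $\psi_a^T$ gives
$$\psi_a^TXe_{t+1}=\psi_a^TC(\lambda_a-B)^{-1}e_{t+1}-w_a\,e_t^TX(\lambda_a-B)^{-1}e_{t+1}.$$
The second term has modulus at most $|w_a|n^{O(1)}$. In the first, the eigenvector and the resolvent decay at the same rate $\gamma(\lambda_a)$, from $x_a$ and from $t+1$ respectively. It is thus at most $e^{-\gamma(\lambda_a)(x_a-t)+o(x_a-t+\omega)}$. Lemma 3.1 gives the bound on $p_a$, and $q_b$ is treated symmetrically. ∎

Conversely, tridiagonal right-hand sides can excite each Loewner datum separately. The construction resembles the triangular transformation operators of inverse spectral theory.

**Lemma 3.3.** *For every $a$ and every $m\ge\omega$ there is a symmetric tridiagonal $C$, with $\|C\|_{\max}\le e^{o(m)}$, whose solution satisfies*
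$$\|\widehat Y-L(e_a,0)\|_F\le e^{-\gamma_*m/2},\qquad |X_{x_a,t+1}|\ge\frac{|w_a|}{2\sqrt n}-e^{-\gamma_*m/2}.$$
*The matrices $L(0,e_b)$ can be approximated in the same way.*

*Proof.* Let $f$ and $g$ solve the three-term recurrences of $A$ and $B$, respectively, at the point $\lambda_a$, with
$$f=w_a\psi_a\ \text{ on }[t+1,n],\qquad g=(\lambda_a-B_-)^{-1}e_t\ \text{ on }[1,t].$$
Here we continue both vectors across $t$ by the recurrences. Thus $f(n+1)=f(t)=g(0)=0$ and $g(t+1)=1$. We have
$$|f(x)|\le e^{-\gamma(\lambda_a)(x-t)+o(|x-t|+\omega)},\qquad |g(y)|\le e^{\gamma(\lambda_a)(y-t)+o(|y-t|+\omega)}.$$
For $x>t$ and $y\le t$ this follows from Proposition 2.3(c), applied to both factors in the case of $f$. On the other sides it follows from part (b), because the entries of the transfer matrices of the recurrences are, up to sign, characteristic polynomials of subintervals.

Let $X^a$ be the lower triangular part of $fg^T$, with the diagonal halved, and let $C^a=AX^a-X^aB$. The recurrences give $C^a_{xy}=0$ for $x\ge y+2$, and triangularity gives the same for $y\ge x+2$. Direct computation shows that
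$$C^a_{y+1,y}=C^a_{y,y+1}=\tfrac12\big(f(y+1)g(y+1)-f(y)g(y)\big).$$
So $C^a$ is symmetric tridiagonal. The exponential rates of $f$ and $g$ cancel near the diagonal, whence $|C^a_{kl}|\le e^{o(|k-t|+\omega)}$. For $X^a$ we have $\widehat Y=L(e_a,0)$ and $|X^a_{x_a,t+1}|\ge|w_a|/(2\sqrt n)$.

Finally, keep only the entries of $C^a$ with $|k-t|,|l-t|\le m$. For a deleted entry, and for $x>t$ and $y\le t+1$, we have $|x-k|+|y-l|\ge|k-t|-2\ge m-2$. By (2.4), the deletion changes this part of the solution by at most $e^{-\gamma_*m/2}$ in the Frobenius norm. ∎

Now fix $\omega\le j\le n$ and put
$$\mathcal R=\{a:s_a\le3j/\xi\},\qquad\mathcal S=\{b:s_b'\le3j/\xi\},\qquad Z=\widehat Y[\mathcal R,\mathcal S].$$
Both sets have at most $3j+o(j)$ elements. By Lemma 3.2,
$$|\sigma_j(Y_t)-\sigma_j(Z)|\le e^{-3j/\xi+o(j)}.\tag{3.2}$$
For $0\le i\le\min(|\mathcal R|,|\mathcal S|)$, let $M_i$ be the largest modulus of an $i\times i$ minor of $L(p,q)[\mathcal R,\mathcal S]$, over all $\|p\|_\infty,\|q\|_\infty\le1$. We set $M_0=1$.

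**Proposition 3.4.** *Given $(A,B)\in\mathcal G$, with probability $1-O(n^{-2})$ over $C$, for all $t,j,i$ as above,*
$$\sigma_1(Z)\cdots\sigma_i(Z)=M_i\,e^{o(j^2)}.$$

*Proof.* The left side is the norm of the $i$th compound matrix of $Z$. It equals the largest modulus of an $i\times i$ minor up to a factor $e^{O(j)}$. Lemma 3.2 gives the upper bound.

Give the space of matrices $L(p,q)[\mathcal R,\mathcal S]$ the norm $\max|p_a-q_b|$. An element of its unit ball is a combination of at most $n$ of the matrices $L(e_a,0)$ and $L(0,e_b)$, with coefficients of modulus at most $2$. Lemma 3.3 with $m=18j/(\xi\gamma_*)$ approximates each of these, in this norm, within $|\Sigma|e^{-3j/\xi}\le1/(4n)$. By Lemma 3.2 the errors belong to the same space. Hence every element of the unit ball is within $1/2$ of a matrix $Z$ produced by a symmetric tridiagonal $C$ with $\|C\|_{\max}\le e^{o(j)}$. Iterating on the error and summing a geometric series realizes it exactly, with the same bound.

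Fix rows and columns that attain $M_i$. The corresponding minor of $Z$ is a homogeneous polynomial of degree $i$ in the entries of $C$. We have just shown that its maximum on $[-1,1]^{2n-1}$ is at least $M_ie^{-o(j^2)}$. Apply (F4) with $\theta=n^{-6}$, and take a union bound over at most $n^3$ triples $(t,j,i)$. ∎

## 4. Minors of weighted Loewner matrices

We identify the indices in $\mathcal R$ and $\mathcal S$ with their eigenvalues, which we call *nodes*. The set $\mathcal N$ of all nodes is $h$-separated. We also use the shifted set $\mathcal E=\mathcal N+h^2$. For $U\subset\mathcal N\cup\mathcal E$, put
$$V(U,\zeta)=\sum_{u\in U,\ |u-\zeta|\ge h^2/2}\log|\zeta-u|.$$

**Lemma 4.1.** *If $\theta\to0$, $\theta\ge1/n$, and $\zeta\in\mathbb R$ is within $h$ of a node, then*
$$V(U,\zeta)=\sum_{u\in U}\log\max(\theta,|\zeta-u|)+o(j).$$

*Proof.* At most one point is omitted from $V$, and it contributes $O(\log n)$ on the right. It suffices to show that the sum of $\log(1/|\zeta-u|)$ over $h^2/2\le|\zeta-u|<\theta$ is $o(j)$.

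Let $W$ consist of the indices in $(t,\,t+6j/(\xi\gamma_*)]\cap[1,n]$. For $a\in\mathcal R$, Lemma 3.1 gives $x_a-t\le3j/(\xi\gamma_*)+o(j)$. The restriction of $\psi_a$ to $W$ is therefore an approximate eigenvector of $A_W$, with norm at least $1/2$ and residual at most $e^{-2j/\xi}$. So $A_W$ has an eigenvalue $\tilde\lambda_a$ within $h^3$ of $\lambda_a$, and these eigenvalues are distinct.

One of the points $E=\zeta$ and $E=\zeta+2h^3$ is at distance at least $h^3$ from $\operatorname{spec}A_W$. If $u\in\{\lambda_a,\lambda_a+h^2\}$ and $|\zeta-u|\ge h^2/2$, then $|E-\tilde\lambda_a|\le4|\zeta-u|$. Proposition 2.3(b), with $4\theta$ in place of $\theta$, shows that these points contribute $o(j)$. The points coming from $\mathcal S$ are treated symmetrically. ∎

For disjoint sets $R,P$ of $i$ real points, Cauchy's formula reads
$$\mathrm{Cau}(R,P):=\Big|\det\Big[\frac1{\lambda-E}\Big]_{\lambda\in R,\,E\in P}\Big|=\frac{\prod_{\lambda<\lambda'}|\lambda-\lambda'|\prod_{E<E'}|E-E'|}{\prod_{\lambda,E}|\lambda-E|}.$$
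With $r(z)=\prod_{E\in P}(z-E)/\prod_{\lambda\in R}(z-\lambda)$, it implies
$$\frac{\mathrm{Cau}(R\setminus\{\lambda\},P\setminus\{E\})}{\mathrm{Cau}(R,P)}=\frac{|\operatorname{Res}_\lambda r|\;|\operatorname{Res}_E(1/r)|}{|\lambda-E|}.\tag{4.1}$$
Let $T_i>0$ be the maximum of
$$T(R,P,S)=\mathrm{Cau}(R,P)\,\mathrm{Cau}(S,P)\prod_{a\in R}|w_a|\prod_{b\in S}|w_b'|$$
over sets $R\subset\mathcal R$, $P\subset\mathcal E$ and $S\subset\mathcal S$ of cardinality $i$.

**Lemma 4.2.** *We have $M_i=T_ie^{o(j^2)}$.*

*Proof.* If $p$ and $q$ are the values at the nodes of $\sum_{E\in\mathcal E}c_E/(z-E)$, then
$$L(p,q)_{ab}=-\sum_{E\in\mathcal E}\frac{w_a}{\lambda_a-E}\,c_E\,\frac{w_b'}{\mu_b-E}.$$
The matrix $[1/(z-E)]_{\mathcal N\times\mathcal E}$ has diagonal entries $-h^{-2}$ and off-diagonal entries of modulus at most $2/h$. By diagonal dominance, all data bounded by one arise with $|c_E|\le1$. The Cauchy–Binet formula gives $M_i\le2^{|\mathcal E|}T_i$. Taking for $c$ the indicator of $P$ gives $T_i\le(n/h^2)^iM_i$. ∎

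The following estimate is the central one. It holds for every $t$, including those near the ends of the matrix, where the two families of nodes can have different distributions.

**Proposition 4.3.** *For $1\le i\le\min(|\mathcal R|,|\mathcal S|)$ we have $T_i\le T_{i-1}\,e^{-2i/\xi+o(j)}$.*

*Proof.* Let $(R,P,S)$ attain $T_i$. Let $r$ and $\tilde r$ be the rational functions with zeros $P$, value one at infinity, and poles $R$ and $S$ respectively. Removing one point from each set and using (4.1), we find
$$\frac{T_{i-1}}{T_i}\ge\frac1{|\Sigma|^2}\Big(\max_{a\in R}e^{s_a}|\operatorname{Res}_{\lambda_a}r|\Big)\Big(\max_{b\in S}e^{s_b'}|\operatorname{Res}_{\mu_b}\tilde r|\Big)\Big(\max_{E\in P}|\beta_E|\Big),\tag{4.2}$$
where $\beta_E=\operatorname{Res}_E(1/r)\operatorname{Res}_E(1/\tilde r)$. We compare all three factors with values at a single point $\zeta$.

Partition $\Sigma$ into cells of equal length $\tau\ge1/n$. We let $\tau\to0$ so slowly that the counting errors of Lemma 3.1, summed over the cells, remain $o(j)$. For a cell $J$, let $s(J)$ be the largest $s_a$ with $a\in R$ and $\lambda_a\in J$, or zero if there is none. Define $s'(J)$ from $S$ in the same way. Then
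$$2i\le\sum_J(s(J)+s'(J))\,\kappa(J)+o(j),\qquad\sum_J\kappa(J)=\xi.$$
Hence some cell $J$ containing a node satisfies
$$s(J)+s'(J)\ge2i/\xi-o(j).\tag{4.3}$$
Let $\zeta$ be that node plus $h^2/2$.

We claim that the first maximum in (4.2) is at least $|r(\zeta)|e^{s(J)-o(j)}$. If $J$ meets $R$, choose $a$ attaining $s(J)$. Lemma 4.1 with $\theta=\sqrt\tau$ gives
$$\log|\operatorname{Res}_{\lambda_a}r|=V(P,\lambda_a)-V(R,\lambda_a)=\log|r(\zeta)|+o(j),$$
because the regularized sums change by $O(j\tau/\theta)$ between $\lambda_a$ and $\zeta$. If $J$ does not meet $R$, then $s(J)=0$. For any $E\in P$, partial fractions give
$$r(\zeta)=r(\zeta)-r(E)=\sum_{a\in R}\operatorname{Res}_{\lambda_a}r\,\Big(\frac1{\zeta-\lambda_a}-\frac1{E-\lambda_a}\Big).$$
So some residue has modulus at least $n^{-O(1)}|r(\zeta)|$, and the claim follows from $s_a\ge0$. Likewise, the second maximum is at least $|\tilde r(\zeta)|e^{s'(J)-o(j)}$.

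For the third, consider $G=1/(r\tilde r)$. Its principal part at $E\in P$ is $\beta_E\big((z-E)^{-2}+\ell_E(z-E)^{-1}\big)$, where $\ell_E$ is the logarithmic derivative of $(z-E)^2G$ at $E$. Thus $|\ell_E|\le4n/h^2$. The function $G$ is bounded at infinity and vanishes on $R$, so the same partial fraction argument yields $\max|\beta_E|\ge n^{-O(1)}|G(\zeta)|$.

The values at $\zeta$ cancel in the product of the three bounds, and (4.3) completes the proof. ∎

**Proposition 4.4.** *If $3j\le\xi\gamma_*\min(t,n-t)$, then $|\mathcal R|,|\mathcal S|\ge2j$ for large $n$, and $M_i\ge e^{-i^2/\xi-o(j^2)}$ for $i\le2j$.*

*Proof.* The count in Lemma 3.1 is now an equality for $s\le3j/\xi$. Hence $|\mathcal R|=3j+o(j)$, and for $k\le2j$ the $k$th smallest $s_a$ is $k/\xi+o(j)$. The same holds for $\mathcal S$. Let $R$ and $S$ consist of the $i$ indices with the smallest $s_a$ and $s_b'$. The product of their weights has modulus $e^{-i^2/\xi+o(j^2)}$.

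Each of these two sets has $i\kappa(J)/\xi+o(j)$ nodes in any interval $J$. Apply Lemma 4.1 with $\theta\to0$ slowly, and integrate by parts. This gives $V(R,z)-V(S,z)=o(j)$ at every node $z$. By Cauchy's formula,
$$2\log\mathrm{Cau}(R,S)=\sum_{z\in R}\big(V(R,z)-V(S,z)\big)+\sum_{z\in S}\big(V(S,z)-V(R,z)\big)=o(j^2).$$
Now take $p_a=1$ and $q_b=0$ in the definition of $M_i$. ∎

## 5. Rank and bandwidth of the solution

We first pass from products of singular values to individual ones.

**Proposition 5.1.** *With probability $1-O(n^{-2})$, for all $t$ and all $\omega\le j\le n$,*
$$\sigma_j(Y_t)\le e^{-2j/\xi+o(j)},$$
*with equality when $3j\le\xi\gamma_*\min(t,n-t)$.*

*Proof.* By (3.2) it suffices to treat $Z$. We may assume $j\le\min(|\mathcal R|,|\mathcal S|)$, since otherwise $\sigma_j(Z)=0$. Put $\Phi_i=-\sum_{k\le i}\log\sigma_k(Z)$. Proposition 3.4 and Lemma 4.2 give $\Phi_i=-\log T_i+o(j^2)$. Choose an integer $m=o(j)$ so large that the errors $o(j^2)$ below are $o(jm)$.

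By monotonicity of the singular values and Proposition 4.3,
$$-m\log\sigma_j(Z)\ge\Phi_j-\Phi_{j-m}\ge2m(j-m)/\xi-o(j^2).$$
This is the upper bound. Proposition 4.3 also gives $\Phi_j\ge j^2/\xi-o(j^2)$. Under the additional condition, Proposition 4.4 yields
$$-m\log\sigma_j(Z)\le\Phi_{j+m}-\Phi_j\le(2jm+m^2)/\xi+o(j^2),$$
which is the lower bound. ∎

**Definition 5.2.** As in [14], the *$\epsilon$-quasiseparable rank* $\mathrm{qs}_\epsilon(X)$ is the least $k$ such that $\sigma_{k+1}(Y)\le\epsilon$ for every submatrix $Y$ lying strictly below or strictly above the diagonal. The *$\epsilon$-bandwidth* $\mathrm{bw}_\epsilon(X)$ is the largest $|x-y|$ with $|X_{xy}|>\epsilon$.

**Theorem 5.3.** *Under Assumption 2.1, let $\epsilon=\epsilon_n$ satisfy $\log(1/\epsilon)/\log n\to\infty$ and $\log(1/\epsilon)/n\to0$. With probability $1-O(n^{-2})$,*
$$\mathrm{qs}_\epsilon(X)=\Big(\frac\xi2+o(1)\Big)\log\frac1\epsilon,\qquad\mathrm{bw}_\epsilon(X)=(\xi_{\max}+o(1))\log\frac1\epsilon.$$
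*In particular, their ratio tends in probability to $\xi/(2\xi_{\max})<1/2$.*

*Proof.* Put $s=\log(1/\epsilon)$ and $\omega=\sqrt{s\log n}$. Every strictly lower submatrix is contained in some $Y_t$. The upper ones are handled through $BX^T-X^TA=-C$, whose data have the same law as those of (1.1). Proposition 5.1 with $j\sim(1\pm\delta)\xi s/2$ gives the first formula, using $t=\lfloor n/2\rfloor$ for the lower bound.

The upper bound on the bandwidth follows from (2.4). For the lower bound, keep this $t$ and fix a small $\delta>0$. By Lemma 2.2, there is an interval $J$ with $\nu(J)>0$ on which $\gamma\le(1+\delta)\gamma_*$. Proposition 2.3(d) provides an index $a$ with $\lambda_a\in J$ and
$$(1-3\delta)s/\gamma_*<x_a-t\le(1-2\delta)s/\gamma_*.$$
By Lemma 3.1, $s_a\le(1-\delta)s$ for large $n$. Lemma 3.3 with $m=4s/\gamma_*$ shows that the linear form $C\mapsto X_{x_a,t+1}$ has maximum at least $e^{-(1-\delta)s-o(s)}$ on the cube. By (F4) with $\theta=n^{-3}$, its modulus exceeds $\epsilon$ with probability $1-O(n^{-2})$. ∎

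For a single block, the restriction $j\gg\log n$ can be removed.

**Theorem 5.4.** *Under Assumption 2.1, for each $\delta>0$ there is $K=K(\rho,\delta)$ such that*
$$\mathbb P\Big(\Big|\frac1j\log\sigma_j(Y_t)+\frac2\xi\Big|>\delta\Big)\le\frac K{j^2}$$
*for all $n$, $t$ and $j\ge1$ with $9j\le\xi\gamma_*\min(t,n-t)$.*

*Proof.* We may assume that $j$ is large. Put $m_k=2^k\lceil9j/(\xi\gamma_*)\rceil$ and $W_k=(t-m_k,t+m_k]\cap[1,n]$, stopping at the first window equal to $[1,n]$. Then $m_k/2\le|W_k|\le2m_k$. Let $X_k$ solve the equation with all data restricted to $W_k$, and extend it by zeros.

Apply Proposition 5.1 to $W_0$ and (2.4) to every $W_k$, with $\omega$ the squared logarithm of the window size. The total failure probability is $O(\sum_km_k^{-2})=O(j^{-2})$. Outside this event, the $j$th singular value of the block of $X_0$ at $t$ is $e^{-2j/\xi+o(j)}$.

The difference $X_{k+1}-X_k$ solves the equation on $W_{k+1}$ whose right-hand side is the residual of $X_k$. This residual vanishes on $W_k\times W_k$. By (2.4), its other entries $(x',y')$ have modulus at most $e^{-\gamma_*|x'-y'|/2+o(m_k)}$. For such an entry and $x>t\ge y$,
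$$|x-x'|+|x'-y'|+|y'-y|\ge m_k.$$
A second use of (2.4) bounds the norm of the block of $X_{k+1}-X_k$ by $e^{-\gamma_*m_k/3}$. These bounds sum to at most $2e^{-3j/\xi}$, which is negligible. ∎

## 6. Lyapunov equations and dense right-hand sides

Test 2 of [14] finds no structure for an indefinite Lyapunov equation with a Toeplitz coefficient. With an even density on the diagonal, however narrow, and a random tridiagonal right-hand side, the asymptotic picture is different.

**Corollary 6.1.** *Let $A$ and $C$ be as in Assumption 2.1, with $\rho$ even. Then Theorems 5.3 and 5.4 hold for the solution of $AX+XA=C$.*

*Proof.* Let $D=\mathrm{diag}((-1)^x)$ and $B=-DAD$. Then $B$ has the same law as $A$, and $A(XD)-(XD)B=CD$. The matrices $X$ and $XD$ have the same off-diagonal singular values and the same moduli of entries. Only two points of the argument need to change.

First, the independence of $A$ and $B$ was used only to separate $\operatorname{spec}A_I$ from $\operatorname{spec}B_{I'}=-\operatorname{spec}A_{I'}$. We use Stollmann's lemma [18] instead. It states that if a function of the $n$ diagonal entries is nondecreasing in each of them, and increases by at least $s$ when all increase by $s$, then it lies in $J$ with probability at most $n\|\rho\|_\infty|J|$. This applies to the sum of an ordered eigenvalue of $A_I$ and one of $A_{I'}$. A union bound gives a failure probability $O(n^7h)=O(n^{-2})$.

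Second, Lemma 3.3 must produce a symmetric $C$. We use the solution $X^aD+(X^aD)^T$, whose right-hand side $C^aD+(C^aD)^T$ is symmetric tridiagonal. Symmetrization leaves the strictly lower part unchanged and doubles the diagonal, so the estimates of the lemma persist. ∎

Finally, we show that the right-hand side cannot be replaced by a general matrix of quasiseparable rank one.

**Proposition 6.2.** *Let $A$ and $B$ be as in Assumption 2.1, let $n=2t$, and let $C=uu^T$ with $u$ an independent standard Gaussian vector. There is $c=c(\rho)>0$ such that, for large $n$ and with probability at least $c$, we have $\|X\|_2\le2n^{10}$ and $Y_t$ has at least $cn$ singular values larger than $n^{-11}$.*

*Proof.* Split $\Sigma$ into $Kn$ equal cells, and let $\pi_J$ be the probability that $A_+$ has an eigenvalue in the cell $J$. Since $\mathbf 1_{N\ge1}\ge N-N(N-1)$, (F2) gives $\sum_J\pi_J\ge t/2$ for a large constant integer $K$. As $B_-$ is an independent copy of $A_+$, the expected number of cells meeting both spectra is $\sum_J\pi_J^2\ge c_1n$. This number is at most $n$, so it is at least $c_1n/2$ with probability at least $c_1/2$.

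Intersect this event with $\mathcal G$, taking $\omega=\log^2n$, and select a pair $(\lambda_a,\mu_b)$ in each such cell. Discard the $O(\omega)$ pairs with $\min(s_a,s_b')\le\omega$. Among the others, keep those for which $\lambda_a-\mu_b$ has the majority sign. Given $A$ and $B$, the numbers $\psi_a^Tu$ and $\phi_b^Tu$ are independent standard Gaussians. With probability tending to one, $\|u\|_2^2\le2n$ and a fixed fraction of the pairs has both numbers of modulus at least one. Keep only these pairs. Note that $\|X\|_2\le2n/h$.

The retained nodes interlace. Hence the residues of $r(z)=\prod(z-\mu_b)/\prod(z-\lambda_a)$ have a common sign, and their sum $\sum(\lambda_a-\mu_b)$ has modulus at most $|\Sigma|$. The same is true of $1/r$. By (4.1), the inverse of their Cauchy matrix has entries of modulus at most $|\Sigma|^2/h$.

By (3.1), the corresponding submatrix of $\widehat Y$ is this Cauchy matrix, with rows and columns scaled by numbers of modulus at least one, plus an error of norm $n^{O(1)}e^{-\omega}$. Its smallest singular value therefore exceeds $n^{-11}$ for large $n$. ∎

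For instance, at $\epsilon=e^{-\log^2n}$ the rank is asymptotic to $\frac\xi2\log^2n$ for the tridiagonal right-hand side. For the rank-one right-hand side it is of order $n$ on the event above.

## 7. Final remarks

The random model exhibits all three features of Test 3 in [14]: structure without spectral separation, singular values that decay faster than the entries, and loss of structure for a dense right-hand side. The coefficients of that test are not fully specified, so we offer a mechanism for its outcome and do not claim to reproduce it. Our results are asymptotic, and we have not quantified the $o(1)$ terms.

The exact rate uses the equality of the Lyapunov exponents of $A$ and $B$ in Lemmas 3.2 and 3.3, and of their densities of states in Proposition 4.4. For two different laws we expect the logarithmic energy of the nodes to enter the answer. That case remains open, as do coefficients of larger bandwidth and the exact rate for a diagonal right-hand side.
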